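\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{First-Order Iterative Minimum Repairing with a Labeled Prefix:\\
A Shorter Analysis and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The iterative minimum repairing algorithm (IMR) of Zhang, Song, Wang and Yu refits an autoregressive error model and then changes a single point of a time series. Their main result treats order one with a labeled prefix. It says that if the coefficient $\rho$ fitted to the prefix has $|\rho|<1$, then the parameter is bounded, it converges, and the limit has a closed form. We prove boundedness from one inequality. We prove convergence from one monotone invariant, at the threshold $\tau=0$ used in their proof and for every $\rho$. The closed-form claim is false as stated, as a four-point example shows. We prove two correct forms of it: the formula is the unique fixed point of the repair equations, and for $|\rho|<1$ it is the limit of the outputs as $\tau\downarrow0$. A separate argument shows that for $|\rho|<1$ the algorithm halts at every positive threshold.
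\end{abstract}

%------------------------------------------------------------
\section{Introduction}

Suppose that a sensor reports wrong values for a while, and that the true values are known at a few time points. Zhang, Song, Wang and Yu~\cite{ZSWY} proposed IMR to carry the known corrections over to the other points. Each iteration fits a model to the current corrections and proposes new ones. Proposals that move a point by at most a threshold $\tau$ are discarded, and the remaining proposal closest to its observation is accepted. Every repair changes the model, so it is not evident that the process settles.

\subsection{The Existing Result and Its Proof}

The main result of~\cite{ZSWY} concerns IMR(1), the algorithm of order one, when the first $\ell$ of $n$ points are labeled. Let $\rho$ be the least squares coefficient of the labeled corrections, and $\phi^{(k)}$ the parameter after $k$ repairs. The result consists of three claims.
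\begin{itemize}
\item[(C1)] If $|\rho|<1$, then $|\phi^{(k)}|<1$ for $0\le k\le n-\ell$ \cite[Lemma 6]{ZSWY}.
\item[(C2)] If $|\phi^{(k)}|<1$ for $0\le k\le n-\ell$, then $\phi^{(k)}$ converges \cite[Proposition 7]{ZSWY}.
\item[(C3)] If $\phi^{(k)}$ converges, then its limit is $\rho$, and the limiting corrections continue the last labeled one as a geometric progression with ratio $\rho$ \cite[Proposition 8]{ZSWY}.
\end{itemize}
The proofs there never discard a nonzero change, so they describe the case $\tau=0$. Claim (C1) is proved by an induction in three cases, which expands the estimator into products of all earlier parameters and bounds these by a geometric series. Claim (C2) uses a provenance formula for the iterates and a contraction estimate. Claim (C3) is obtained from a formula for several labeled segments. We know of no other proof.

\subsection{Intuition of the New Proof}

We never compute the iterates. After a change of signs, every unlabeled correction lies at or below its prediction. A repair therefore raises a correction. This raises the parameter, and with it the predictions, so the same situation recurs. The normal equation of least squares caps the parameter at $\rho$, and convergence follows by monotonicity.

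The normal equation also shows that the limit is $\rho$ if all corrections catch up with their predictions. The proof of (C3) takes this for granted. At $\tau=0$ it can fail, because the last point is selected forever and the earlier points are not revisited (Example~\ref{ex:counter}). Thus (C3) cannot be proved as stated, and we prove corrected forms of it.

\paragraph{Contributions.}
All results are for IMR(1) with a labeled prefix.

(1) We give short proofs of (C1) and (C2) in Sections~\ref{sec:bounded} and~\ref{sec:converged}. We obtain (C1) for all iterations and all thresholds, and (C2) at $\tau=0$ without its hypothesis.

(2) We refute and correct (C3) in Section~\ref{sec:closed}. The closed form is the unique fixed point. If $|\rho|<1$ and $\tau>0$ is small, the algorithm halts within $O(\tau)$ of it.

(3) We remove the smallness assumption on $\tau$, still for $|\rho|<1$, in Section~\ref{sec:threshold}. This goes beyond the analysis in~\cite{ZSWY} and is not needed for (1) or (2).

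%------------------------------------------------------------
\section{Preliminaries}

\subsection{Repair Algorithm}

Let $x_1,\dots,x_n$ be the observations and $y_1,\dots,y_\ell$ the labels, where $1\le\ell<n$. We describe a repaired sequence $y$ by its corrections $z_t=y_t-x_t$ and call $z$ the \emph{state}. The entries $z_1,\dots,z_\ell$ never change, and the other $m=n-\ell$ entries start at $0$. For a threshold $\tau\ge0$, an iteration of IMR(1) has three steps \cite[Section 3]{ZSWY}.

\textbf{(S1) Parameter estimation.} Compute
\[
\phi=\frac ND,\qquad N=\sum_{t=2}^{n}z_{t-1}z_t,\qquad D=\sum_{t=2}^{n}z_{t-1}^2 .
\]

\textbf{(S2) Candidate generation.} A point $t>\ell$ has \emph{candidate} $\phi z_{t-1}$ and \emph{residual} $e_t=\phi z_{t-1}-z_t$. It is \emph{eligible} if $|e_t|>\tau$.

\textbf{(S3) Repair evaluation.} Halt if no point is eligible. Otherwise select an eligible $r$ with the least $|\phi z_{r-1}|$, breaking ties arbitrarily, and replace $z_r$ by $\phi z_{r-1}$.

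\medskip
A superscript $(k)$ denotes a value after $k$ repairs. Arithmetic is exact, the number of iterations is not capped, and a run that halts is continued as a constant sequence.

\subsection{Statement of the Theorem}

Put
\[
A=\sum_{t=2}^{\ell}z_{t-1}^2,\qquad B=\sum_{t=2}^{\ell}z_{t-1}z_t,\qquad \rho=\frac BA .
\]
We assume throughout that $A>0$, so that $D\ge A>0$. (If $A=0$, the initial parameter is zero or undefined, and no repair is made.) The closed form in (C3) is the state $z^*$ with the given labels and
\[
z_t^*=\rho^{\,t-\ell}z_\ell\qquad(t>\ell).
\]

\begin{theorem}\label{thm:main}
Consider IMR(1) with the first $\ell$ points labeled and $A>0$.
\begin{itemize}
\item[(a)] If $|\rho|<1$, then $|\phi^{(k)}|<1$ for all $k\ge0$ and all $\tau\ge0$.
\item[(b)] If $\tau=0$, then $\phi^{(k)}$ and $z^{(k)}$ converge, for every $\rho$.
\item[(c)] For every $\rho$, the residuals of a state all vanish if and only if the state is $z^*$. Its parameter is $\rho$.
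\item[(d)] If $|\rho|<1$ and $\tau>0$ is small enough, then the algorithm halts. The final parameter and state tend to $\rho$ and $z^*$ as $\tau\downarrow0$.
\end{itemize}
\end{theorem}

%------------------------------------------------------------
\section{Convergence Analysis}\label{sec:analysis}

This section proves Theorem~\ref{thm:main}. Separating the labeled terms in $N-\phi D=0$ gives the normal equation, which holds in every state:
\begin{equation}\label{eq:normal}
A(\rho-\phi)=\sum_{t>\ell}z_{t-1}e_t .
\end{equation}

\subsection{Bounded Parameter}\label{sec:bounded}

The first lemma gives part (a).

\begin{lemma}\label{lem:bound}
If $|\rho|<1$, then in every iteration $|z_t|\le|z_\ell|$ for all $t>\ell$, and $|\phi|<1$.
\end{lemma}

\begin{proof}
The first bound holds initially. Whenever it holds, $z_n^2\le z_\ell^2$, so
\[
|N|\le|B|+\sum_{t>\ell}\frac{z_{t-1}^2+z_t^2}{2}<A+\sum_{t>\ell}z_{t-1}^2=D .
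\]
Hence $|\phi|<1$, and the next repair preserves the first bound.
\end{proof}

\subsection{Converged Parameter}\label{sec:converged}

If $Bz_\ell=0$, all initial residuals vanish and the algorithm halts at once. Otherwise we use two symmetries of the algorithm. Replacing $z_t$ by $(-1)^tz_t$ negates $B$ and $\phi$, and preserves the absolute values of all candidates and residuals. Multiplying $z$ by $c\ne0$ and $\tau$ by $|c|$ rescales the run. So in this subsection we may assume
\begin{equation}\label{eq:norm}
B>0,\qquad z_\ell=1 .
\end{equation}

Call a state \emph{regular} if
\[
\phi>0\qquad\text{and}\qquad 0\le z_t\le\phi z_{t-1}\quad\text{for all }t>\ell .
\]
The initial state is regular. In a regular state all residuals are nonnegative, so \eqref{eq:normal} gives
\begin{equation}\label{eq:cap}
\phi\le\rho,\qquad\text{and hence}\qquad z_t\le\rho^{\,t-\ell}\quad(t>\ell).
\end{equation}
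Also, a selected point $r$ has $\phi z_{r-1}>z_r\ge0$, so $z_{r-1}>0$.

\begin{lemma}\label{lem:step}
Let $r$ be selected in a regular state, and suppose that $r=n$ or $\tau<(1-\phi^2)z_{r-1}$. Then the repair strictly increases $z_r$ and $\phi$, and the new state is regular.
\end{lemma}

\begin{proof}
The repair adds $e_r>0$ to $z_r$. Keep $\phi$ at its old value. Then $N-\phi D$ changes from $0$ to $e_nz_{n-1}>0$ if $r=n$, and otherwise to
\[
e_r\bigl(z_{r-1}+z_{r+1}-\phi(z_r+\phi z_{r-1})\bigr)
=e_r\bigl((1-\phi^2)z_{r-1}-e_{r+1}\bigr).
\]
In the second case the hypothesis forces $\phi<1$, so $z_r<z_{r-1}$ and point $r+1$ has a smaller candidate than $r$. As it was not selected, $e_{r+1}\le\tau$, and the expression is again positive. Thus the parameter increases. No candidate decreases, and the new $z_r$ is its old candidate, so the new state is regular.
\end{proof}

The next proposition gives part (b) and the halting assertion of part (d).

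\begin{proposition}\label{prop:conv}
Assume \eqref{eq:norm}. If $\tau=0$, then $\phi^{(k)}$ and $z^{(k)}$ converge. If $\rho<1$ and $0<\tau<(1-\rho^2)(\phi^{(0)})^m$, then the algorithm halts.
\end{proposition}

\begin{proof}
It suffices to check, inductively, that Lemma~\ref{lem:step} applies to every repair. Then $\phi$ and all $z_t$ are nondecreasing and bounded by \eqref{eq:cap}, so they converge. For $\tau>0$ there is room for only finitely many increases larger than $\tau$.

Let $\tau=0$. While $z_n=0$, we have
\[
2(D-N)=z_1^2+\sum_{t=2}^n(z_{t-1}-z_t)^2>0,
\]
so $\phi<1$ and the lemma applies. When $n$ is first selected, regularity and $\phi<1$ give $z_\ell>\dots>z_{n-1}>0$. A repair at $n$ leaves these entries alone and increases $\phi$. So $n$ is again eligible and again has the smallest candidate. All later repairs are therefore at $n$, where the lemma applies.

Now let $\rho<1$ and $\tau>0$ be as stated. Inductively $\phi^{(0)}\le\phi\le\rho$, and each nonzero $z_t$ with $t\ge\ell$ is at least $(\phi^{(0)})^{t-\ell}$. Hence $(1-\phi^2)z_{r-1}\ge(1-\rho^2)(\phi^{(0)})^m>\tau$.
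\end{proof}

\subsection{Converged Repair}\label{sec:closed}

We now drop the normalization \eqref{eq:norm}. The next proposition gives part (c) and the rest of part (d), and so completes the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:closed}
The only state whose residuals all vanish is $z^*$, and its parameter is $\rho$. If $|\rho|<1$ and the algorithm halts, then its final state satisfies
\begin{equation}\label{eq:error}
|\phi-\rho|\le\frac{m|z_\ell|}{A}\,\tau,\qquad
|z_t-z_t^*|\le(t-\ell)\Bigl(1+\frac{mz_\ell^2}{A}\Bigr)\tau\quad(t>\ell).
\end{equation}
\end{proposition}

\begin{proof}
If all residuals vanish, \eqref{eq:normal} gives $\phi=\rho$, and then $z=z^*$. Conversely, $z^*$ has $N-\rho D=B-\rho A=0$, so its parameter is $\rho$ and its residuals vanish.

At a halt all $|e_t|\le\tau$, so \eqref{eq:normal} and Lemma~\ref{lem:bound} give the first bound. The second follows by induction on $t$ from
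\[
z_t-z_t^*=\rho\,(z_{t-1}-z_{t-1}^*)+(\phi-\rho)z_{t-1}-e_t .\qedhere
\]
\end{proof}

Convergence of the parameter does not by itself make the residuals vanish.

\begin{example}[Claim (C3) fails]\label{ex:counter}
Let $n=4$, $\ell=2$, $z^{(0)}=(2,1,0,0)$ and $\tau=0$. Then $\rho=\frac12$ and $z^*=(2,1,\frac12,\frac14)$. At first $\phi^{(0)}=\frac25$ and only point $3$ is eligible, so $z_3$ becomes $\frac25$. Next, point $4$ is eligible and has the smaller candidate. By the proof of Proposition~\ref{prop:conv}, it is selected forever and the run converges. In the limit $e_4=0$, so \eqref{eq:normal} reads $4(\frac12-\phi)=\phi-\frac25$. Therefore
\[
\lim_k\phi^{(k)}=\tfrac{12}{25}\ne\rho,\qquad
\lim_k z^{(k)}=\bigl(2,1,\tfrac25,\tfrac{24}{125}\bigr)\ne z^* .
\]
Omitting the eligibility test does not rescue (C3). Point $4$, whose candidate is $0$, would then be selected from the start, and nothing would change. Nor does (C3) hold for positive thresholds in general: with $\tau=\frac25$ the algorithm halts at $z^{(0)}$.
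\end{example}

Claim (C3) does hold, for every $\rho$, under any selection rule that updates each unlabeled point infinitely often. Indeed, if $\phi^{(k)}\to\phi$, induction on $t$ then gives $z_t^{(k)}\to\phi^{t-\ell}z_\ell$. By continuity the limiting state has parameter $\phi$. Its residuals thus vanish, and Proposition~\ref{prop:closed} applies.

%------------------------------------------------------------
\section{Arbitrary Positive Threshold}\label{sec:threshold}

\paragraph{Intuition.}
For larger $\tau$, Lemma~\ref{lem:step} need not apply, and we must allow the parameter to fall. Only repairs of small entries can cause a fall. By truncating the state, we bound their total effect and show that it never triggers a downward repair.

\begin{proposition}\label{prop:all}
If $|\rho|<1$ and $\tau>0$, then the algorithm halts after at most $m|z_\ell|/\tau$ repairs, and its final state satisfies \eqref{eq:error}.
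\end{proposition}

\begin{proof}
As before we may assume \eqref{eq:norm}. By Lemma~\ref{lem:bound} and Proposition~\ref{prop:closed}, it suffices to show that every repair increases its entry.

Put $S(u)=\sum_{t>\ell}u_{t-1}(u_{t-1}-u_t)$. If $u_\ell\ge\dots\ge u_n\ge0$, then $\frac12(u_{t-1}+u_t)\le u_{t-1}\le u_{t-1}+u_t$, and telescoping gives
\begin{equation}\label{eq:S}
\tfrac12(u_\ell^2-u_n^2)\le S(u)\le u_\ell^2-u_n^2 .
\end{equation}
Moreover, every state satisfies
\begin{equation}\label{eq:SD}
(1-\phi)D=A-B+S(z)\ge S(z).
\end{equation}

Suppose that the first $k$ repairs are increases. Then $\phi^{(0)},\dots,\phi^{(k)}$ lie in $(0,1)$. Let $\lambda=\phi^{(s)}$ be the largest of them. Since no entry has decreased, $0\le z_t\le\lambda z_{t-1}$ for $t>\ell$ in all these states. Put
\[
h=\frac{\tau}{1-\lambda},\qquad \bar v=\min(v,h),\qquad G=\lambda D-N=(\lambda-\phi)D ,
\]
where the bar acts on sequences entry by entry.

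We claim that each of these $k$ repairs has $\Delta G\le\Delta S(\bar z)$, where $\Delta$ denotes the change. Let the repair raise $z_r$ from $b$ to $d=\phi a$, where $a=z_{r-1}$. If $r=n$, then
\[
\Delta G=-a(d-b)\le-\bar a(\bar d-\bar b)=\Delta S(\bar z).
\]
If $r<n$, put $c=z_{r+1}$, so that $a>d>b\ge c\ge0$. Then
\[
\Delta G=(d-b)\bigl(\lambda(b+d)-a-c\bigr),\qquad
\Delta S(\bar z)=(\bar d-\bar b)(\bar b+\bar d-\bar a-\bar c).
\]
If $d\le h$, the claim follows from $\lambda<1$ and $\bar a\le a$. If $d>h$, then $\Delta S(\bar z)=(h-\bar b)(\bar b-\bar c)\ge0$. Point $r+1$ has a smaller candidate than $r$ and was not selected, so $c\ge\phi b-\tau$. Hence
\[
\lambda(b+d)-a-c\le(\lambda-\phi)b+\phi a-a+\tau\le\tau-(1-\lambda)a<0 .
\]
Thus $\Delta G<0$, and the claim holds.

Sum the claim from state $s$, where $G=0$, to state $k$. With $w=z_n^{(s)}\le z_n^{(k)}$, \eqref{eq:S} and \eqref{eq:SD} give
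\[
G^{(k)}\le S(\bar z^{(k)})-S(\bar z^{(s)})
\le\tfrac12(\bar z_\ell^{\,2}-\bar w^2)
\le\tfrac h2(1-w^2)
\le hS(z^{(s)})\le\tau D^{(s)}\le\tau D^{(k)} .
\]
The third inequality is immediate if $h\ge1$ or $w\ge h$. Otherwise it says $h^2-w^2\le h-hw^2$, which holds because $h<1$.

So $\lambda-\phi^{(k)}\le\tau$. In state $k$, every residual therefore satisfies $e_t\ge(\phi^{(k)}-\lambda)z_{t-1}\ge-\tau$. No point with a negative residual is eligible, and the next repair, if there is one, is an increase.
\end{proof}

%------------------------------------------------------------
\section{Related Work}

\subsection{Iterative Minimum Repairing}

The algorithm, the condition $|\rho|<1$ and the formula for $z^*$ are due to Zhang et al.~\cite{ZSWY}, who base the selection rule on the minimum change principle of~\cite{BFFR}. Two facts used above also appear in their proofs. The proof of their Lemma~6 shows that a positive parameter increases during the first pass, with the factor $1-\phi^2$ that occurs in our Lemma~\ref{lem:step}. The proof of their Proposition~7 observes that the last point is then selected forever. Here the increase is made into an invariant of the run and combined with the normal equation. Together with Lemma~\ref{lem:bound}, this removes the provenance formula, the geometric series and the contraction estimate.

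\subsection{Least Squares with Missing Values}

The first assertion of Proposition~\ref{prop:closed} is an instance of a classical principle: filling in missing responses with their fitted values leaves a least squares fit unchanged. It underlies the missing plot method of Yates~\cite{Yates} and the iteration of Healy and Westmacott~\cite{HW}. The bound $\phi<1$ for $z_n=0$ is the familiar bound on a sample autocorrelation.

Chen et al.~\cite{CWWLG} evaluate a method that alternates autoregressive fitting with imputation of all missing values. Resheff and Weinshall~\cite{RW} formulate linear imputation as block coordinate descent on a single objective. IMR differs from both in updating one greedily chosen point at a time. Our proofs use no result of these papers.

%------------------------------------------------------------
\section{Conclusion}

For IMR(1) with a labeled prefix, (1) one inequality bounds the parameter when $|\rho|<1$, and (2) one monotone invariant gives convergence at $\tau=0$. (3) The limit at $\tau=0$ need not be the closed form of~\cite{ZSWY}. When $|\rho|<1$, however, the algorithm halts at every positive threshold, within $O(\tau)$ of that closed form. We make no claim about termination when $\tau>0$ and $|\rho|\ge1$, or about higher orders and other label patterns.

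\begin{thebibliography}{9}

\bibitem{BFFR}
P.~Bohannon, W.~Fan, M.~Flaster, and R.~Rastogi.
A cost-based model and effective heuristic for repairing constraints by value modification.
In \emph{SIGMOD}, 2005.

\bibitem{CWWLG}
X.~Chen, H.~Wang, Y.~Wei, J.~Li, and H.~Gao.
Autoregressive-model-based methods for online time series prediction with missing values: an experimental evaluation.
arXiv:1908.06729, 2019.

\bibitem{HW}
M.~J.~R. Healy and M.~H. Westmacott.
Missing values in experiments analysed on automatic computers.
\emph{Applied Statistics}, 5(3):203--206, 1956.

\bibitem{RW}
Y.~S. Resheff and D.~Weinshall.
Optimized linear imputation.
arXiv:1511.05309, 2015.

\bibitem{Yates}
F.~Yates.
The analysis of replicated experiments when the field results are incomplete.
\emph{Empire Journal of Experimental Agriculture}, 1:129--142, 1933.

\bibitem{ZSWY}
A.~Zhang, S.~Song, J.~Wang, and P.~S. Yu.
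Time series data cleaning: From anomaly detection to anomaly repairing.
\emph{PVLDB}, 10(10), 2017. Technical report: arXiv:2003.12396, 2020. Statement numbers refer to the technical report.

\end{thebibliography}

\end{document}
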